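# Marker-assisted classification without class labels: minimax rates and oracle selection in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnostic rule must often be learned from subjects whose disease status is never observed, using an auxiliary marker that is normally distributed within each class. Existing theory for this model treats a fixed number of features and a marker of fixed quality. We propose a calibrated regression classifier that needs no model for disease status given the features, and show that it is Bayes consistent. For sparse linear rules, it has the oracle selection property and asymptotically normal coefficients even when the features far outnumber the subjects. We also obtain matching upper and lower bounds on the estimation error. If the class means of the marker differ by Δ, variable selection needs a sample size of order Δ⁻² log p. Locating the decision threshold needs Δ⁻⁸ when the features are informative, whereas fitting the marker mixture alone needs Δ⁻¹². As the features weaken, the optimal rate passes between these two values through five regimes.

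**Keywords:** Classification rules; Missing labels; Gaussian mixture; Method of moments; Minimax rate; Oracle property

## 1 Introduction

Classification methods are usually trained against a reference diagnosis. For many disorders no such reference exists, but a study may record a marker, such as an impairment score, whose distribution differs between diseased and non-diseased subjects. The task is then to use the marker in training and to produce a rule based on the features alone.

Wang et al. (2013) formulated this problem with a marker that is normal, and independent of the features, given the latent class. They fit the marker mixture by marginal likelihood and then run a pseudo-EM algorithm for a large margin classifier. Their Theorem 2 asserts Fisher consistency. Their main result, Theorem 3, asserts consistency, sign recovery and asymptotic normality when the conditional mean of the label is linear, with the dimension and the distribution held fixed.

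Several lines of work are related. Wei and Kosorok (2013) proved consistency when a hyperplane determines the class exactly. In high dimensions, Chakrabortty et al. (2017) recovered a sparse direction from extreme values of a surrogate, and Zhang et al. (2022) combined a direction learned from a surrogate with some true labels. A direction alone does not determine the decision threshold. When covariates shift only the weights of a mixture, unrestricted components are in general only partially identified (Henry, Kitamura and Salanié 2014). Point identification has been obtained from tail restrictions (Jochmans, Henry and Salanié 2017) or from regions where the class is nearly certain (Reeve and Kabán 2019). We assume neither.

Without features, sharp results are available. Hardt and Price (2015) showed that two normal components with mean gap Δ and unknown variances require a sample of order Δ⁻¹². Nguyen et al. (2026) obtained separation-dependent minimax rates for any fixed number of components. These results do not say how much features help.

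In this work we answer that question and extend the conclusions of Wang et al. to high dimensions. Let τ measure the strength of the features, and suppose that $s$ of $p$ coefficients are nonzero. Under the conditions of Section 3, the minimax error for the coefficients, intercept included, is

$$\sqrt{\frac{s\log p}{n\Delta^2}}+\frac1{\sqrt n\,\omega(\Delta,\tau)},\qquad \omega(\Delta,\tau)=\max\{\min(\Delta^4,\tau\Delta^3),\ \min(\Delta^5,\tau\Delta^2),\ \Delta^6\}.\tag{1}$$

One procedure attains (1) without knowing $s$, Δ or τ. The function ω, with its upper and lower bounds, is the main new element.

We build on several earlier ideas. Moment fitting goes back to Pearson (1894), and Nguyen et al. (2026) use a minimum distance version of it. From Hardt and Price we take the use of moments invariant to Gaussian noise, the separate treatment of large variance gaps, and lower bounds by moment matching. The selection step and its contraction argument are the multi-stage convex relaxation of Zhang (2013).

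## 2 Methodology

### 2.1 Model framework and assumptions

Let $D\in\{-1,1\}$ be the unobserved class, $X$ the features and $Z$ the marker. We observe $2n$ independent copies of $(X,Z)$. For a fixed known constant $B\ge10$, assume:

**(c.1)** $Z$ and $X$ are independent given $D$, and $Z\mid D=d\sim N(\mu_d,\sigma_d^2)$. Moreover $\Delta=\mu_1-\mu_{-1}>0$, $|\mu_d|\le B$, $B^{-1}\le\sigma_d^2\le B$, and $\pi_d=\Pr(D=d)\ge B^{-1}$.

For a vector marker, take $Z$ to be the component whose mean difference has a known sign, as assumed by Wang et al. Our lower bounds extend to vector markers by appending noise coordinates.

Let $g_0(x)=E(D\mid X=x)$, so that $\operatorname{sign}(g_0)$ is the Bayes rule, and let $h(x)=E(Z\mid X=x)$. Conditional independence gives

$$g_0=(2h-\mu_1-\mu_{-1})/\Delta .$$

### 2.2 Classification via calibrated regression

**(Regression step)** From observations $n+1,\dots,2n$, compute any estimator $\hat h$ of $h$.

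**(Calibration step)** Standardize $\hat h(X_1),\dots,\hat h(X_n)$ to obtain $W_i$ with $\sum W_i=0$ and $\sum W_i^2=n$. If these values are all equal, set $W_i=0$. Form the nine moments

$$\hat\psi=\Big(n^{-1}\sum_{i\le n}Z_i^j,\ 1\le j\le6;\quad n^{-1}\sum_{i\le n}W_iZ_i^j,\ 1\le j\le3\Big).$$

Let $\nu_{j,d}$ be the $j$th moment of $N(\mu_d,\sigma_d^2)$. For $\vartheta=(\pi_1,\mu_1,\mu_{-1},\sigma_1^2,\sigma_{-1}^2,\kappa)$, define $\psi(\vartheta)=(m_1,\dots,m_6,c_1,c_2,c_3)$ by

$$m_j=\sum_d\pi_d\nu_{j,d},\qquad c_j=\kappa(\nu_{j,1}-\nu_{j,-1})/2 .$$

Let $\hat\vartheta$ minimize $\|\hat\psi-\psi(\vartheta)\|$ over

$$\Theta=\{\pi_d\ge(2B)^{-1},\ |\mu_d|\le2B,\ 0\le\sigma_d^2\le2B,\ |\kappa|\le2,\ \mu_1-\mu_{-1}\ge1/n\}.$$

This problem has six variables, however many features there are. With $\hat\Delta=\hat\mu_1-\hat\mu_{-1}$, we classify by the sign of

$$\hat g=(2\hat h-\hat\mu_1-\hat\mu_{-1})/\hat\Delta.\tag{2}$$

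### 2.3 Sparse linear rules

Write $\tilde X=(1,X^T)^T\in\mathbb R^p$, with index 0 for the intercept. Choose $\alpha\in(0,1/4]$, and put $L=\log(p/\alpha)$ and $\lambda=K\sqrt{L/n}$. Starting from $A_0=\{0\}$, compute

$$\gamma^{(m)}\in\arg\min_\gamma\Big\{\frac1{2n}\sum_{i>n}(Z_i-\gamma^T\tilde X_i)^2+\lambda\sum_{j\notin A_{m-1}}|\gamma_j|\Big\},\qquad A_m=\{0\}\cup\{j:|\gamma_j^{(m)}|>4B\lambda\}.$$

Let $\hat\gamma$ be iterate number $\lceil\log p\rceil+1$, and take $\hat h(x)=\hat\gamma^T\tilde x$. Then (2) has the form $\hat g(x)=\hat b+\hat\beta^Tx$, and we write $\hat\theta=(\hat b,\hat\beta^T)^T$.

## 3 Theoretical Properties

Throughout, $c$ and $C$ are positive constants that depend only on $B$ and $K$ and may change between appearances. In asymptotic statements the distribution may vary with $n$. All proofs are in the appendix.

We begin with the calibration error. It depends on $\hat h$ only through $\kappa_n=n^{-1}\sum_{i\le n}W_ig_0(X_i)$.

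**Theorem 1.** Under (c.1), for any $\hat h$ and any $M\ge1$, with probability at least $1-M^{-2}$,

$$\min\Big\{1,\ \max_d\frac{|\hat\mu_d-\mu_d|}{\Delta}\Big\}\le\frac{CM}{\sqrt n\,\omega(\Delta,|\kappa_n|)} .$$

The next theorem places no restriction on $g_0$. Let $\mathcal E(g)$ be the misclassification rate of $\operatorname{sign}(g)$ minus the Bayes rate. Let $\|\cdot\|_2$ be the $L_2$ norm under the law of $X$, and let $\tau_*=\operatorname{sd}\{g_0(X)\}$.

**Theorem 2.** Assume (c.1), $\sqrt n\,\omega(\Delta,\tau_*)\to\infty$ and $\|\hat h-h\|_2=O_p(r_n)$, where either $r_n=o(\tau_*\Delta)$ or $\tau_*=0$. Then

$$\mathcal E(\hat g)\le\|\hat g-g_0\|_2=O_p\Big\{\frac{r_n}{\Delta}+\frac1{\sqrt n\,\omega(\Delta,\tau_*)}\Big\}.$$

In particular, for every fixed law satisfying (c.1), any $L_2$-consistent regression method yields a Bayes consistent classifier.

For linear rules we add one condition.

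**(c.2)** For every $v$, the sub-Gaussian norm of $v^T\tilde X$ is at most $B\|v\|$. The matrix $\Sigma=E\tilde X\tilde X^T$ has smallest eigenvalue at least $B^{-1}$.

Our target is $\theta_0=(b_0,\beta_0^T)^T=\Sigma^{-1}E(\tilde XD)$, the population least squares rule for the true labels. If $g_0$ is linear, as in Wang et al., then $g_0(x)=b_0+\beta_0^Tx$, but we do not require this. Put

$$J=\{0\}\cup\{j:\beta_{0j}\ne0\},\qquad s=|J|,\qquad \tau=\operatorname{sd}(\beta_0^TX).$$

The *oracle estimator* is our procedure with $\hat\gamma$ replaced by least squares on the coordinates in $J$.

**Theorem 3.** Assume (c.1), (c.2) and $sL\le cn$, and let $K$ exceed a constant depending only on $B$.

- **a.** If $n\Delta^2\tau^2\ge CsL$, then for $M\ge1$, with probability at least $1-\alpha-M^{-2}$,
$$\min\{1,\|\hat\theta-\theta_0\|\}\le C\Big\{\sqrt{\frac{sL}{n\Delta^2}}+\frac M{\sqrt n\,\omega(\Delta,\tau)}\Big\}.$$
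Without the condition on τ, the same bound holds with $\Delta^6$ in place of ω.

- **b.** Suppose that $s^2\le n$ and that every nonzero $|\beta_{0j}|$ is at least $C\sqrt{L/(n\Delta^2)}$. With probability at least $1-\alpha$, $\hat\theta$ equals the oracle estimator and $\operatorname{sign}(\hat\beta_j)=\operatorname{sign}(\beta_{0j})$ for all $j$.

- **c.** In addition to the conditions of (b), suppose $\alpha\to0$, $s^2=o(n)$ and $\liminf\Delta>0$. For any sequence of unit vectors $v$ supported on $J$,
$$\sqrt n\,v^T(\hat\theta-\theta_0)/\varsigma_n(v)\to N(0,1)\quad\text{in distribution}.$$
The scale $\varsigma_n(v)$, given in (A.9), is bounded away from zero and infinity.

For a fixed distribution and $\alpha=1/n$, Theorem 3 gives the three conclusions of Theorem 3 of Wang et al. It needs no Donsker condition and no assumption that a population maximizer is unique. It also allows $\log p$ to grow as a power of $n$, and parts (a) and (b) allow $\Delta\to0$.

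We next show that these rates cannot be improved. Let $\mathcal P(s,\Delta_0,\tau_0)$ consist of the laws satisfying (c.1) and (c.2) with $|J|\le s$, $\Delta\ge\Delta_0$ and $\tau\ge\tau_0$, whose Bayes rule is $\operatorname{sign}(b_0+\beta_0^Tx)$.

**Theorem 4.** Let $0<\Delta_0\le c$, $0\le\tau_0\le1/4$ and $2\le s\le p$. For any procedure, each event below has probability at least $c$ under some law in $\mathcal P(s,\Delta_0,\tau_0)$.

- **a.** The error in estimating $\theta_0$ is at least $c\min[1,\{\sqrt n\,\omega(\Delta_0,\tau_0)\}^{-1}]$. The same lower bound holds for the excess misclassification rate. Both hold even if $g_0$ is linear, and $h$ and the law of $X$ are known.

- **b.** If $3\le s\le\sqrt p$, the error in estimating $\theta_0$ is at least $c\min[1,\{s\log p/(n\Delta_0^2)\}^{1/2}]$.

- **c.** If $3\le s\le\sqrt p$, the selected set of variables is wrong, although all nonzero $|\beta_{0j}|$ are at least $c\min[1,\{\log p/(n\Delta_0^2)\}^{1/2}]$.

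The function ω is nondecreasing in both arguments. Hence, for $3\le s\le\sqrt p$, expression (1) at $(\Delta_0,\tau_0)$, truncated at one, is the minimax rate in probability whenever $n\Delta_0^2\tau_0^2\ge Cs\log p$ or $\tau_0\le\Delta_0^4$. Neither restriction is needed if $p$ is bounded or if $\tau_0$ is bounded away from zero, because (1) is then at least of order one whenever both fail. Part (c) shows that the signal condition in Theorem 3(b) has the right order.

## 4 Examples

### 4.1 Weak markers

For $\Delta\le1$, the sample size needed to locate the threshold is of order $\omega^{-2}$.

| Feature strength | $\omega(\Delta,\tau)$ | Sample size |
|---|---|---|
| $\tau\ge\Delta$ | $\Delta^4$ | $\Delta^{-8}$ |
| $\Delta^2\le\tau\le\Delta$ | $\tau\Delta^3$ | $\tau^{-2}\Delta^{-6}$ |
| $\Delta^3\le\tau\le\Delta^2$ | $\Delta^5$ | $\Delta^{-10}$ |
| $\Delta^4\le\tau\le\Delta^3$ | $\tau\Delta^2$ | $\tau^{-2}\Delta^{-4}$ |
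| $\tau\le\Delta^4$ | $\Delta^6$ | $\Delta^{-12}$ |

The last row is the rate of Hardt and Price. In the worst case, an estimator of the class means that uses only the marker sample cannot beat that row, however strong the features are.

### 4.2 The pseudo-EM criterion

There is a second reason to change the estimator: with hinge loss, the pseudo-EM criterion need not be Fisher consistent. At a point $x$ it is

$$Q_x(g)=E\Big[\log\sum_d\exp\{-(1-dg)_+\}f_d(Z)\ \Big|\ X=x\Big],$$

where $f_d$ is the marker density in class $d$. This function is strictly convex on $[-1,1]$ and decreases as $|g|$ grows beyond 1, so it is maximized at $1$ or $-1$. With $r=(f_1-f_{-1})/(f_1+f_{-1})$,

$$Q_x(1)-Q_x(-1)=2E[\operatorname{artanh}\{r(Z)\tanh1\}\mid X=x].$$

Take $f_d$ to be the $N(d\epsilon^2,1+d\epsilon)$ density. Then $r(z)/\epsilon\to(z^2-1)/2$ as $\epsilon\downarrow0$, and $|r(z)|\le C\epsilon(1+z^2)$. If $g_0(x)=0$, the conditional moments are $Er=0$, $Er^3=\epsilon^3\{1+o(1)\}$ and $E|r|^5=O(\epsilon^5)$. The difference above is therefore positive for small ε, and it stays positive when $g_0(x)$ is slightly negative.

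With one binary feature, linear rules attain the pointwise maximum, which then has the wrong sign. The proof of Theorem 2 of Wang et al. treats the two weights as normalized, whereas their sum depends on $g$.

## 5 Discussion

With a weak marker, finding the relevant features is much easier than placing the threshold, and the features themselves help with the second task.

Some questions remain. We prove asymptotic normality only for Δ bounded away from zero. In growing dimension, our bounds need not match when $\tau>\Delta^4$ but $n\Delta^2\tau^2\ll s\log p$. The rates are indexed by one marker component, and a combination of components may do better for particular distributions. We have not studied finite-sample performance numerically.

## APPENDIX

### Moment identities and a stability lemma

For a mixture with $\Delta>0$, put $t_d=\mu_d-EZ$ and $T=t_D$. Define its *shape* $\xi=(S,V,\rho)$ by

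$$S=t_1+t_{-1},\qquad V=-t_1t_{-1}=ET^2=\pi_1\pi_{-1}\Delta^2,\qquad \rho=(\sigma_1^2-\sigma_{-1}^2)/\Delta .$$

Then $T^2=ST+V$, $\Delta^2=S^2+4V$ and $\sigma_d^2=\operatorname{var}Z+\rho t_d-V$. Thus $(EZ,\operatorname{var}Z,\xi)$ is a smooth reparametrization of the mixture. Every ξ with $V>0$ occurs when $\operatorname{var}Z$ is large enough.

Define polynomials $H_j$ and $a_j$ by

$$\sum_jH_j(z)\frac{u^j}{j!}=\exp\Big\{u(z-EZ)-\frac{u^2}2\operatorname{var}Z\Big\},\qquad \sum_ja_j(t)\frac{u^j}{j!}=\exp\Big\{ut+\frac{u^2}2(\rho t-V)\Big\}.$$

Then $E\{H_j(Z)\mid D\}=a_j(T)$. Since $T$ takes two values, we can write $a_j(T)=k_j+e_jT$, where $k_j$ and $e_j$ depend only on ξ. We have $(k_0,k_1,k_2)=(1,0,0)$ and $(e_0,e_1,e_2)=(0,1,S+\rho)$. Substituting $\rho T-V=e_2T-T^2$ gives

$$a_3(T)=3e_2T^2-2T^3,\quad a_4(T)=3e_2^2T^2-2T^4,\quad a_5(T)=15e_2^2T^3-20e_2T^4+6T^5.\tag{A.1}$$

Put $y=S+3\rho=3e_2-2S$. Reduction by $T^2=ST+V$ yields

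$$\begin{aligned}e_3&=Sy-2V,\qquad k_3=Vy,\\ k_4&=V(3e_2^2-2S^2-2V)=V(y^2-6\rho^2-2V),\\ k_5&=V\{S^3-8SV+10\rho(S^2-2V)+15\rho^2S\}.\end{aligned}\tag{A.2}$$

Consequently

$$k_3^2=k_4V+6\rho^2V^2+2V^3,\tag{A.3}$$

$$3e_2^2-2e_3=\Delta^2+3\rho^2,\qquad V=\frac{3e_2k_3-2k_4}{3e_2^2-2e_3},\qquad S=\frac{3e_2-k_3/V}2.\tag{A.4}$$

Define three lists of functions of the shape:

$$F_1=(k_3,k_4,e_2,e_3),\qquad F_2=(k_3,k_4,k_5,e_2),\qquad F_3=(k_3,k_4,k_5,k_6).$$

**Lemma 1.** $F_3$ is injective on $\{V>0\}$, and its derivative is injective at every point.

*Proof.* A mixture of two univariate normal laws is determined, among such mixtures, by its first six moments (Lazard 2004; Kalai, Moitra and Valiant 2010). Realize two shapes with equal $F_3$ as mixtures with a common mean and variance. Their first six moments agree, so the shapes agree.

Now suppose that the derivative of $F_3$ vanishes in some direction, and denote derivatives in that direction by dots. Put $\ell_d(u)=ut_d+u^2(\rho t_d-V)/2$. Differentiating $\sum_d\pi_d\exp(\ell_d)=\sum_jk_ju^j/j!$ gives

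$$q_1\exp(\ell)+q_{-1}=O(u^7),\qquad \ell=\ell_1-\ell_{-1},\quad q_d=\dot\pi_d+\pi_d\dot\ell_d .$$

Taking the Wronskian with $q_{-1}$ shows that $(q_1'+\ell'q_1)q_{-1}-q_1q_{-1}'=O(u^6)$. This polynomial has degree at most five, so it is zero. If $q_1q_{-1}\neq0$, the term $\ell'q_1q_{-1}$ would have higher degree than the others, since $\ell'\ne0$. Hence one $q_d$ vanishes. The other is then $O(u^7)$ and vanishes too. It follows that $\dot\pi_d=\dot t_d=\dot\rho=0$. ∎

**Lemma 2.** Let ξ and ξ′ be shapes whose class probabilities are at least $(2B)^{-1}$, and let ξ have $\Delta=1$. Then, for $l=1,2,3$,

$$\min\{1,\max_d|t_d-t_d'|\}\le C\eta,\qquad \eta=\frac{\|F_l(\xi)-F_l(\xi')\|_\infty}{1+|\rho|}.$$

*Proof.* We may assume that η is smaller than a suitable constant. It then suffices to show $|S-S'|+|V-V'|\le C\eta$. Note that $c\le V\le1/4$, $|S|\le1$ and $S'^2\le CV'$.

*Case 1: $|\rho|\ge\rho_0$, a large constant.* Put $x=\rho'/\rho$. By (A.2), both $k_3'/\rho$ and $k_4'/\rho^2$ lie in $[2V,4V]$. Applying (A.3) to ξ′ gives $V'\le k_3'^2/k_4'\le C$ and $|x|V'\le C$. Hence $|S'|\le C$, and

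$$k_3'/\rho=3xV'+O(1/|\rho|),\qquad k_4'/\rho^2=3x^2V'+O(1/|\rho|).$$

So $(S',V',x)$ and $(S,V,1)$ lie in a compact box in $\mathbb R\times(0,\infty)^2$ that does not depend on $\rho_0$.

Regard $(k_3'/\rho,\ k_4'/\rho^2,\ e_3'/\rho)$ and $(k_3'/\rho,\ k_4'/\rho^2,\ k_5'/\rho^2)$ as functions of $(S',V',x)$. On the box they are within $C/|\rho|$, in $C^1$ norm, of

$$(3xV',\ 3x^2V',\ 3xS')\qquad\text{and}\qquad(3xV',\ 3x^2V',\ 15x^2V'S'),$$

respectively. Both limit maps have Lipschitz inverses there. For $\rho_0$ large, the perturbed maps therefore do too, with a uniform constant. The first map settles $l=1$ and the second settles $l=2,3$.

*Case 2: $|\rho|\le\rho_0$.* We first show that for small η the shape ξ′ lies in a fixed compact subset of $\{V>0\}$. Since $k_3'$ and $k_4'$ are bounded, (A.3) bounds $V'$ and $\rho'V'$. It remains to exclude $V'\to0$ along a sequence with $\eta\to0$. On such a sequence $k_4'=3e_2'^2V'+o(1)$. Thus $\liminf k_4'\ge0$, $e_2'^2V'$ is bounded, and $k_3'=V'(3e_2'-2S')\to0$. Then $\liminf k_4\ge0$ and $k_3\to0$, which contradicts (A.3) because $V\ge c$.

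On this compact set, the claim for $l=1$ follows from (A.4). The claim for $l=3$ follows from Lemma 1, since an injective immersion has a Lipschitz inverse on compact sets.

For $l=2$, take expectations in (A.1) and solve successively for the moments of $T$. This gives

$$ET^j-ET'^j=\binom j2(e_2/2)^{j-2}(V-V')+O(\eta),\qquad 2\le j\le5 .$$

Thus every polynomial $f$ of degree at most five with bounded coefficients satisfies

$$Ef(T)-Ef(T')=\tfrac12(V-V')f''(e_2/2)+O(\eta).$$

Let $\Pi(t)=\prod_d(t-t_d)(t-t_d')$. The left side is zero for $f=\Pi$ and for $f=(t-e_2/2)\Pi$. Therefore

$$|V-V'|\,\{|\Pi'(e_2/2)|+|\Pi''(e_2/2)|\}\le C\eta .$$

All roots of Π are real, so $(\Pi'/\Pi)'<0$ away from them. A common zero of $\Pi'$ and $\Pi''$ would thus be a root of Π of multiplicity at least three. This is impossible, because Π has two positive and two negative roots. By compactness the factor in braces is bounded below, so $|V-V'|\le C\eta$. The last formula in (A.4) then bounds $|S-S'|$. ∎

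### Proof of Theorem 1

The claim is trivial if $\Delta<1/n$. Otherwise let $\vartheta_n$ consist of the true mixture parameters and $\kappa=\kappa_n$. Since $|\kappa_n|\le1$, we have $\vartheta_n\in\Theta$. Also

$$E(Z^j\mid X)=\tfrac12(\nu_{j,1}+\nu_{j,-1})+\tfrac12g_0(X)(\nu_{j,1}-\nu_{j,-1}).$$

Condition on the regression sample and on $X_1,\dots,X_n$. Because $\sum W_i=0$, the last three coordinates of $\hat\psi$ have means $c_j(\vartheta_n)$ and variances at most $C/n$. The first six are ordinary sample moments. Hence $E\|\hat\psi-\psi(\vartheta_n)\|^2\le C/n$. By Markov's inequality, with probability at least $1-M^{-2}$,

$$\epsilon:=\|\psi(\hat\vartheta)-\psi(\vartheta_n)\|\le2\|\hat\psi-\psi(\vartheta_n)\|\le CM/\sqrt n .$$

Use primes for quantities computed from $\hat\vartheta$. Both $k_j=EH_j(Z)$, for $j\le6$, and

$$c_1e_j=\tfrac\kappa2\big[E\{H_j(Z)\mid D=1\}-E\{H_j(Z)\mid D=-1\}\big],\qquad j\le3,$$

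are polynomials in ψ, which is bounded on Θ. So $|k_j-k_j'|\le C\epsilon$ and $|c_1e_j-c_1'e_j'|\le C\epsilon$.

Suppose that $\epsilon<|\kappa_n|\Delta/4$. Since $c_1=\kappa_n\Delta/2$, we have $|c_1'|\ge|\kappa_n|\Delta/4$. Using (A.2) and $\Delta\le2B$, we obtain for $j=2,3$

$$|e_j-e_j'|\le\frac{C\epsilon(1+|e_j|)}{|\kappa_n|\Delta}\le\frac{C\epsilon(1+|\rho|/\Delta)}{|\kappa_n|\Delta}.$$

Dividing the marker by Δ divides $t_d$ and ρ by Δ, $k_j$ by $\Delta^j$, and $e_j$ by $\Delta^{j-1}$. Lemma 2 therefore bounds $\min\{1,\max_d|t_d-t_d'|/\Delta\}$ by each of

$$C\epsilon\Big(\frac1{\Delta^4}+\frac1{|\kappa_n|\Delta^3}\Big),\qquad C\epsilon\Big(\frac1{\Delta^5}+\frac1{|\kappa_n|\Delta^2}\Big),\qquad\frac{C\epsilon}{\Delta^6}.$$

If $\epsilon\ge|\kappa_n|\Delta/4$, the first two bounds hold trivially, and the third does not use the $e_j$. The smallest of the three is at most $C\epsilon/\omega(\Delta,|\kappa_n|)$. Finally, $\mu_d=m_1+t_d$ and $|m_1-m_1'|/\Delta\le C\epsilon/\omega(\Delta,|\kappa_n|)$. ∎

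### Proof of Theorem 2

From (2),

$$\hat\Delta(\hat g-g_0)=2(\hat h-h)-\sum_d(\hat\mu_d-\mu_d)(1+dg_0).\tag{A.5}$$

We claim that $\omega(\Delta,|\kappa_n|)\ge\omega(\Delta,\tau_*)/2$ with probability tending to one. This is immediate for those $n$ with $\omega(\Delta,\tau_*)=\Delta^6$.

For the remaining $n$ we have $\omega(\Delta,\tau_*)\le C\tau_*$, so $n\tau_*^2\to\infty$. Since $|g_0|\le1$, Chebyshev's inequality shows that the empirical standard deviation satisfies $\operatorname{sd}_n(g_0)=\tau_*\{1+o_p(1)\}$. Let $\tilde g=(2\hat h-\mu_1-\mu_{-1})/\Delta$. Markov's inequality, conditionally on $\hat h$, gives $\|\tilde g-g_0\|_n=o_p(\tau_*)$ in the empirical $L_2$ norm. As $n^{-1}\sum W_i\tilde g(X_i)=\operatorname{sd}_n(\tilde g)$, we obtain

$$\kappa_n\ge\operatorname{sd}_n(g_0)-2\|\tilde g-g_0\|_n=\tau_*\{1+o_p(1)\}.$$

The claim follows because $\omega(\Delta,a\tau)\ge a\,\omega(\Delta,\tau)$ for $0\le a\le1$.

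Theorem 1 now gives $\hat\Delta/\Delta\to1$ in probability, and (A.5) gives the stated rate. Lastly,

$$\mathcal E(\hat g)=E\big[|g_0|\,1\{\operatorname{sign}\hat g\ne\operatorname{sign}g_0\}\big]\le\|\hat g-g_0\|_2 .\qquad∎$$

### Proof of Theorem 3

Let $\gamma_0=\Sigma^{-1}E(\tilde XZ)$, and let ι be the unit vector for the intercept. Then $2\gamma_0=\Delta\theta_0+(\mu_1+\mu_{-1})\iota$ and $\|\theta_0\|^2\le B$. As in (A.5),

$$\hat\Delta(\hat\theta-\theta_0)=2(\hat\gamma-\gamma_0)-\sum_d(\hat\mu_d-\mu_d)(\iota+d\theta_0).\tag{A.6}$$

The residual $\varepsilon=Z-\gamma_0^T\tilde X$ has bounded sub-Gaussian norm, and $E(\tilde X\varepsilon)=0$. Put $G=n^{-1}\sum_{i>n}\tilde X_i\tilde X_i^T$ and $\zeta=n^{-1}\sum_{i>n}\tilde X_i\varepsilon_i$.

Apply Bernstein's inequality to products of sub-Gaussian variables, with union bounds over index sets and $1/4$-nets of spheres. With probability at least $1-\alpha/2$, the following hold with constants depending only on $B$:

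1. $\|(G-\Sigma)_{II}\|\le C\sqrt{sL/n}$ whenever $|I|\le2s$.
2. $\|\zeta_J\|$ and $\|(G-\Sigma)_{II}\|$ are at most $C\sqrt{(s+L)/n}$ for all sets $I=J\cup\{j\}$.
3. All coordinates of $\zeta$, $\Sigma_{JJ}^{-1}\zeta_J$ and $\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\zeta_J$ are at most $C\sqrt{L/n}$ in absolute value.

We work on this event. Split a vector $v$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt s$. Property 1 and $sL\le cn$ therefore give

$$v^TGv\ge\|v\|^2/(2B)\qquad\text{whenever }\|v\|_1\le6\sqrt s\|v\|.\tag{A.7}$$

The least squares gradient is $\nabla(\gamma)=G(\gamma-\gamma_0)-\zeta$. Let $\gamma^*$ be any vector supported on $J$ with $\|\nabla(\gamma^*)\|_\infty\le\lambda/2$. Write $v=\gamma^{(m)}-\gamma^*$ and $A=A_{m-1}$. Multiplying the optimality conditions for $\gamma^{(m)}$ by $v$ gives

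$$v^TGv+\frac\lambda2\|v_{(A\cup J)^c}\|_1\le\Big\{\|\nabla(\gamma^*)_J\|+\frac\lambda2|A\setminus J|^{1/2}+\lambda|J\setminus A|^{1/2}\Big\}\|v\|.\tag{A.8}$$

If $|A\setminus J|\le s$, the factor in braces is at most $2\lambda\sqrt s$. Then $\|v\|_1\le(4+\sqrt2)\sqrt s\|v\|$, and (A.7) yields $\|v\|\le4B\lambda\sqrt s$. This in turn gives $|A_m\setminus J|\le\|v\|^2/(4B\lambda)^2\le s$. By induction, these conclusions hold for every $m$.

*Part (a).* For $K$ large, property 3 allows $\gamma^*=\gamma_0$. Hence $\|\hat\gamma-\gamma_0\|\le C\sqrt{sL/n}$.

By (c.2), the eigenvalues of $\operatorname{cov}(X)$ lie in $[c,C]$, so $\|\beta_0\|$ is of order τ. Let $u$ be the slope part of $\hat\gamma$, normalized to unit length. If $n\Delta^2\tau^2\ge CsL$ with $C$ large, $u$ is close enough to $\beta_0/\|\beta_0\|$ that

$$\operatorname{cov}\{u^TX,g_0(X)\}=u^T\operatorname{cov}(X)\beta_0\ge c\tau .$$

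Apply Bernstein's inequality to the calibration sample, which is independent of $u$. With probability at least $1-\alpha/2$, the empirical covariance is at least $c\tau-C\sqrt{L/n}\ge c\tau/2$, and $\operatorname{sd}_n(u^TX)\le C$. Hence $\kappa_n\ge c\tau$.

Now apply Theorem 1. If $\max_d|\hat\mu_d-\mu_d|\le\Delta/4$, then $\hat\Delta\ge\Delta/2$ and (A.6) gives the result. Otherwise $M/(\sqrt n\,\omega)\ge c$ and the result is trivial. For the last assertion of (a), use $\omega(\Delta,|\kappa_n|)\ge\Delta^6$ instead.

*Part (b).* Let $\gamma^o$ be the least squares fit on $J$, and put $u=\gamma^o-\gamma_0$. Then

$$u_J=G_{JJ}^{-1}\zeta_J=\Sigma_{JJ}^{-1}\zeta_J+\Sigma_{JJ}^{-1}(\Sigma-G)_{JJ}u_J .$$

By property 2 and $s^2\le n$, the last term has norm at most $C(s+L)/n\le C\sqrt{L/n}$. The same bound holds for each coordinate of $(G-\Sigma)u$. With property 3, we find that $\|u\|_\infty$ and $\|\nabla(\gamma^o)\|_\infty$ are at most $\lambda/2$ for $K$ large. By the signal condition, for $j\in J\setminus\{0\}$ the coefficient $\gamma_j^o$ has the sign of $\beta_{0j}$, and $|\gamma_j^o|\ge8B\lambda$.

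Take $\gamma^*=\gamma^o$, for which $\nabla(\gamma^o)_J=0$. Inequalities (A.7) and (A.8) give $\|v\|^2\le5B^2\lambda^2|A_{m-1}\triangle J|$. Every $j\in A_m\triangle J$ has $|v_j|\ge4B\lambda$, so

$$|A_m\triangle J|\le\tfrac5{16}|A_{m-1}\triangle J|.$$

Since $5/16<\exp(-1)$, we have $A_m=J$ for $m\ge\log p$, and the next iterate is $\gamma^o$. The signs are correct because $\hat\beta_j=2\hat\gamma_j/\hat\Delta$ and $\hat\Delta>0$.

*Part (c).* Both $\|\zeta_J\|$ and $\|(G-\Sigma)_{JJ}\|$ are $O_p(\sqrt{s/n})$. By part (b) and $s^2=o(n)$,

$$v^T(\hat\gamma-\gamma_0)=v_J^T\Sigma_{JJ}^{-1}\zeta_J+o_p(n^{-1/2}).$$

Let $w(X)=\beta_0^T(X-EX)/\tau$, with $w=0$ if $\beta_0=0$. If $\beta_0=0$, all $W_i$ vanish with probability tending to one. Otherwise $\|\beta_0\|\ge c\sqrt{sL/n}$ with $L\to\infty$, so $\|\hat\gamma-\gamma_0\|=o_p(\|\beta_0\|)$. In both cases $n^{-1}\sum\{W_i-w(X_i)\}^2=o_p(1)$, and hence $\kappa_n=\tau+o_p(1)$.

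Bounding conditional variances as in the proof of Theorem 1, we may replace $W_i$ by $w(X_i)$ and obtain $\hat\psi-\psi(\vartheta_n)=n^{-1}\sum_{i\le n}U_i+o_p(n^{-1/2})$, where

$$U=\big(Z^j-EZ^j,\ j\le6;\quad w(X)\{Z^j-E(Z^j\mid X)\},\ j\le3\big).$$

By Lemma 1 and $c_1=\kappa\Delta/2$, the map ψ is an injective immersion where $\Delta>0$. By Theorem 1, $\hat\Delta$ is bounded away from zero with probability tending to one. Hence $\hat\vartheta-\vartheta_n=O_p(n^{-1/2})$, and $\hat\vartheta$ is interior to Θ with probability tending to one. Its first-order condition gives

$$\hat\vartheta-\vartheta_n=\Lambda\,n^{-1}\sum_{i\le n}U_i+o_p(n^{-1/2}),\qquad\Lambda=(\dot\psi^T\dot\psi)^{-1}\dot\psi^T .$$

Here $\dot\psi$ is the Jacobian at the true mixture with $\kappa=\tau$, and Λ is bounded by compactness.

Let $\Lambda_d$ be the row of Λ for $\mu_d$. By (A.6), $\sqrt n\,v^T(\hat\theta-\theta_0)$ equals, up to $o_p(1)$, the sum of two independent centered normalized sums. Their total variance is

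$$\varsigma_n^2(v)=\Delta^{-2}\Big[4\operatorname{var}(v_J^T\Sigma_{JJ}^{-1}\tilde X_J\varepsilon)+\operatorname{var}\Big\{\sum_d(v_0+d\,v^T\theta_0)\Lambda_dU\Big\}\Big].\tag{A.9}$$

The first variance is bounded below because $E(\varepsilon^2\mid X)\ge B^{-1}$. All summands have bounded third absolute moments, so Lyapunov's theorem applies. ∎

### Proof of Theorem 4

*Part (a).* We construct three families of pairs of shapes that share low-order moments. Consider the vector fields

$$\text{(I)}\ \ (\dot S,\dot V,\dot\rho)=(-y,\,-2V,\,y),\qquad\text{(II)}\ \ (\dot S,\dot V,\dot\rho)=(12\rho y-3R,\,-12\rho V,\,R),$$

where $R=y^2+6\rho^2+4V$. Put $\Gamma=(S^2+4V)/\rho^2$. Differentiating (A.2) gives

$$\begin{aligned}\text{(I):}&\quad\dot k_3=\dot e_2=0,\qquad\dot e_3=\rho^2(\Gamma-9);\\ \text{(II):}&\quad\dot k_3=\dot k_4=0,\qquad\dot e_2=-2\rho^2(\Gamma-3),\qquad\dot k_5=V\rho^4\{(\Gamma+9)^2-216\}.\end{aligned}$$

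Start at $S=0$, $V=1$, $\rho>0$, and follow one of three integral curves: field (I) from $\Gamma=9$, field (II) from $\Gamma=3$, or field (II) from $\Gamma=6\sqrt6-9$. The last value is the exceptional shape for five marginal moments that appears in Nguyen et al. (2026, Proposition B.1).

At each starting point $\dot S<0$, $\dot V<0$ and $\dot\rho>0$, so $\dot\Gamma<0$. Thus $e_3$, $e_2$ and $k_5$, respectively, have a nondegenerate critical point along the three curves. By the one-dimensional Morse lemma, each curve has a smooth regular parametrization $\xi(\eta)$, $|\eta|\le c$, in which that function equals a constant $\pm\eta^2$.

The shapes $\xi(\eta)$ and $\xi(-\eta)$ therefore share $k_j$ for $j<a$ and $e_j$ for $j<b$, where

$$(a,b)=(4,4),\qquad(5,3),\qquad(6,2)$$

for the three curves. Their values of $S$ have opposite signs and magnitude at least $c|\eta|$.

To each such shape we attach a law. Let $X_1$ be uniform on $\{-1,0,1\}$, and let the other features be independent standard normals. With $\delta=\Delta_0$, set

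$$\Pr(D=1\mid X)=\frac{2\tau_0X_1-t_{-1}}{t_1-t_{-1}},\qquad Z\mid D=d\sim N\{\delta t_d,\ 1+\delta^2(\rho t_d-V)\}.$$

Then

$$h(x)=2\delta\tau_0x_1,\qquad g_0(x)=\frac{4\tau_0x_1-S}{\sqrt{S^2+4V}} .$$

For small η, $t_d$ is close to $d$, and the law belongs to $\mathcal P(s,\Delta_0,\tau_0)$. Neither $h$ nor the law of $X$ depends on η.

Let $f_d$ be the class densities. The conditional density of $Z$ given $X=x$ is $\bar f+2\tau_0x_1\tilde f$, where

$$\bar f=\sum_d\pi_df_d,\qquad\tilde f=\frac{f_1-f_{-1}}{t_1-t_{-1}} .$$

The moment generating function of $f_d$ is $\exp(u^2/2)\sum_ja_j(t_d)(\delta u)^j/j!$. Hence the $j$th derivatives in δ of $\bar f$ and $\tilde f$ at $\delta=0$ are $(-1)^jk_j\phi^{(j)}$ and $(-1)^je_j\phi^{(j)}$, where φ is the standard normal density.

For small δ and η, all partial derivatives of $\bar f$ and $\tilde f$ in $(\delta,\eta)$ of order at most seven are bounded by $C\exp(-0.4z^2)$. The conditional density is at least $c\exp(-0.6z^2)$. Apply Taylor's theorem in δ, and then the mean value theorem in η to the remainder. The conditional densities for $\pm\eta$ then differ by at most

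$$C|\eta|(\delta^a+\tau_0\delta^b)\exp(-0.4z^2).$$

So the $\chi^2$ divergence per observation is at most $C\eta^2(\delta^a+\tau_0\delta^b)^2$.

Use the first curve if $\tau_0\ge\delta$, the second if $\delta^3\le\tau_0<\delta$, and the third if $\tau_0<\delta^3$. In each case $\delta^a+\tau_0\delta^b\le2\omega(\delta,\tau_0)$. With

$$\eta=c\min\big[1,\{\sqrt n\,\omega(\delta,\tau_0)\}^{-1}\big],$$

the two laws of the full sample are within total variation distance $1/2$.

Their intercepts have opposite signs and magnitude at least $c\eta$. Also $g_0=b_0$ on $\{X_1=0\}$, an event of probability $1/3$. The two excess risks of any classifier therefore sum to at least $c\eta$. Le Cam's two-point argument gives both assertions.

*Parts (b) and (c).* Let $X\sim N(0,I_{p-1})$, $Z\mid D\sim N(\Delta_0D/2,1)$ and $g_0(x)=\Phi(u^Tx)-1/2$, where Φ is the standard normal distribution function. Take $u=(1,\eta1_A)$, where $A$ is a set of $k$ of the last $p-2$ features and $k\eta^2\le1$. Gaussian integration by parts gives

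$$b_0=0,\qquad\beta_0=\frac{u}{\sqrt{2\pi(1+\|u\|^2)}},\qquad\tau\ge(4\pi)^{-1/2}>\tfrac14 .$$

These laws lie in $\mathcal P(s,\Delta_0,\tau_0)$ when $k\le s-2$. Since $|g_0|\le1/2$, the Kullback–Leibler divergence per observation between two of them is at most

$$E(g_0-g_0')^2\int\frac{(f_1-f_{-1})^2}{f_1+f_{-1}}\le C\Delta_0^2\|u-u'\|^2\le C\Delta_0^2k\eta^2 .$$

Choose $\eta^2=\min\{1/k,\ c\log p/(n\Delta_0^2)\}$.

For (b), take $k=s-2$, so that $(p-2)/k\ge\sqrt p+2\ge5$. The Varshamov–Gilbert bound (Massart 2007, Lemma 4.10) gives a family of $k$-sets with pairwise symmetric differences at least $k/2$ and log-cardinality at least $ck\log\{(p-2)/k\}$, which is of order $k\log p$. We may take the family to have at least five members, since five disjoint $k$-sets exist. The corresponding vectors $\beta_0$ are separated by $c\eta\sqrt k$, and Fano's inequality gives (b).

For (c), take $k=1$ and apply Fano's inequality to the $p-2$ singletons. Their supports are distinct, and their nonzero coefficients are at least $c\eta$. ∎
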